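\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Adv}{\textsc{Advance}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf Feedforward stepsizes accelerate monotone gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long steps can accelerate gradient descent, but the known constructions let the objective increase along the way. We show that this is avoidable. For convex and locally smooth functions in any dimension, a recursive backtracking rule with no knowledge of the smoothness constant satisfies the Armijo condition at every step and converges at rate $\mathcal{O}(k^{-1.119})$. Its exponent equals the best one that a predetermined schedule can guarantee at all stopping times, and a refinement for smooth functions, still monotone, strictly exceeds it. Under the stronger requirement that each stepsize be at most a prescribed fraction of the inverse local smoothness, the rate is $\mathcal{O}(k^{-1.076})$. This accelerates the adaptive feedback-feedforward method of Iannelli by tuning alone. Looking one step ahead is essential: deterministic descent laws that use only past information cannot improve on the order $1/k$.
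\end{abstract}

\section{INTRODUCTION}

The usual way to make gradient descent (GD) dependable is to inspect a step before taking it. A line search such as Armijo's \cite{Armijo} needs no model of the objective and never lets it increase. The price appears to be speed, since on smooth convex problems the known guarantees for such rules are of order $1/k$. Faster monotone methods exist \cite{MFISTA}, but they use momentum. We ask whether plain GD can be accelerated while every step remains a descent step.

Two bodies of work surround this question. The first concerns open-loop schedules with occasional long steps \cite{Grimmer}. The silver schedule \cite{AP} and its relatives \cite{GSW,ZJ} reach the rate $k^{-p}$, $p=\log_2(1+\sqrt2)$, at a prescribed horizon, and this is optimal \cite{YL,JH}. If the guarantee must hold at every $k$, the optimal exponent is $2p/(1+p)\approx1.1195$ \cite{ZLDC,YL}. The second concerns closed-loop laws. Those in \cite{MM,Latafat} handle locally smooth objectives at rate $\mathcal{O}(1/k)$. More recently, feedback has been used to accelerate GD with unknown smoothness constant \cite{Unknown} and to exceed the exponent $p$ at a prescribed horizon \cite{Div}. The accelerated laws in both groups commit to long steps without inspecting them, and so give up descent.

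Iannelli \cite{Iannelli} proposed to combine feedback with a feedforward action, in which the stepsize is limited by the smoothness measured along the step about to be taken. The resulting method, AFFGD, is monotone and has rate $\mathcal{O}(1/k)$. That paper suggests, with numerical support, that tuning its parameters online can accelerate it. We prove that this is true in the worst case and independently of the dimension. The stepsize law is a three-line recursion that attempts silver steps and, when one is refused, covers its length with shorter steps. The main technical result is that refusals are rare at all scales below a power of the horizon. To our knowledge, this gives the first dimension-free improvement of the exponent $1$ for monotone GD on general smooth convex functions.

Section \ref{sec:prelim} sets up the problem and shows that feedback alone is not enough. Section \ref{sec:main} presents the law and its guarantees. All proofs are in the Appendix.

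\emph{Notation:} Inner products and norms are Euclidean. The polar form of $Q(t)=c_0+c_1t+c_2t^2$ is
\begin{equation*}
Q[u,v]\coloneqq c_0+c_1(u+v)/2+c_2uv .
\end{equation*}
It is affine in each argument and compatible with affine changes of the variable. The letter $K$ denotes constants that depend only on the parameter $\gamma$ below and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

We minimize $f:\R^n\to\R$ with the recursion
\begin{equation}\label{GD}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k\coloneqq\nabla f(x_k).
\end{equation}
\begin{ass}\label{ass}
The function $f$ is convex and differentiable, $\nabla f$ is Lipschitz on bounded sets, and $f$ has a minimizer $x^\star$.
\end{ass}
We write $F_k\coloneqq f(x_k)-f(x^\star)$ and $D\coloneqq\|x_0-x^\star\|$. Throughout, $L$ is a Lipschitz constant of $\nabla f$ on the closed ball of radius $3D$ around $x^\star$.

A \emph{trial} of the stepsize $\alpha$ at $x_k$ is one evaluation of $f$ and $\nabla f$ at $x^+=x_k-\alpha g_k$. Fix $\gamma\in(0,\frac12]$. We consider two acceptance tests:
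\begin{align}
f(x^+)&\le f(x_k)-(1-\gamma)\alpha\|g_k\|^2, \tag{T1}\\
\|\nabla f(x^+)-g_k\|&\le\gamma\|g_k\|. \tag{T2}
\end{align}
The first is the Armijo condition. The second is the feedforward bound $\alpha_kL_k\le\gamma$ of \cite{Iannelli}, where $L_k\coloneqq\|g_{k+1}-g_k\|/\|x_{k+1}-x_k\|$. It implies (T1), because $f(x^+)\le f(x_k)-\alpha\langle\nabla f(x^+),g_k\rangle$. Values $\gamma>\frac12$ only weaken the tests, so they are covered too. AFFGD is the law
\begin{equation}\label{AFFGD}
\alpha_k=\min\Bigl\{\frac{\gamma_k}{L_k},\ \frac{\alpha_{k-1}}{\gamma_k^2}\,\frac{1-\gamma_k^2}{1-\gamma_{k-1}^2}\Bigr\},
\end{equation}
with free parameters $\gamma_k\in(0,1)$.

Both tests look one step ahead. The next result, which combines the Huber example of \cite{DT} with an overshoot argument as in \cite{KS}, shows that this cannot be dispensed with.

\begin{thm}\label{thm:feedback}
Let a deterministic law select $\alpha_k\ge0$ from the past data $(x_i,f(x_i),g_i)_{i\le k}$ and two given numbers $L,D>0$. Suppose that it never increases $f$ on the class of convex $L$-smooth functions on $\R$ with a minimizer within distance $D$ of $x_0$. Then for every $k$ some function in this class has $F_k\ge LD^2/(8k+2)$.
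\end{thm}

Our rates are expressed through
\begin{equation}\label{exponents}
\sigma\coloneqq\sqrt2-1,\quad \nu\coloneqq\frac1p\approx0.7864,\quad q_m\coloneqq\frac{m+1}{m+\nu}.
\end{equation}
Thus $2\sigma+\sigma^2=1$, $\sigma^\nu=\frac12$, $q_1\approx1.1195$ and $q_2\approx1.0766$. The number $q_1=2p/(1+p)$ is the open-loop barrier. Precisely, for every predetermined infinite sequence of nonnegative stepsizes, the supremum of $F_k/(LD^2)$ over convex $L$-smooth functions in all dimensions is at least $k^{-q_1-o(1)}$ for infinitely many $k$ \cite[Theorem 1.2]{YL}. We use this fact only for comparison.

\section{Accelerating under a descent constraint}\label{sec:main}

\subsection{A family of Lyapunov functions}

We regard $t_k\coloneqq\sum_{i<k}\alpha_i$ as the time of iterate $k$. For $t\in\R$ let
\begin{equation}\label{V}
\begin{aligned}
V_k(t)&\coloneqq(t_k-t)^2\|g_k\|^2+2(t_k-t)F_k-Y_k,\\
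Y_k&\coloneqq\textstyle\sum_{i<k}\alpha_i\bigl(2F_i-\alpha_i\|g_i\|^2\bigr).
\end{aligned}
\end{equation}
The \emph{surplus} of the trajectory between $x_i$ and $x_j$ is
\begin{equation}\label{C}
\begin{aligned}
C_{ij}&\coloneqq V_i(t_i)-V_j(t_i)\\
&=Y_j-Y_i-2(t_j-t_i)F_j-(t_j-t_i)^2\|g_j\|^2 .
\end{aligned}
\end{equation}
It can be computed without knowing $f(x^\star)$. These are versions of the polynomials and block quantities of \cite{Div}, with the terms that depend on $L$ removed. A single step has nonnegative surplus exactly when
\begin{equation}
f(x_k)-f(x^+)\ge\tfrac\alpha2\bigl(\|g_k\|^2+\|\nabla f(x^+)\|^2\bigr). \tag{E}
\end{equation}
This decrease condition is familiar from the analysis of short steps \cite{TV}, and one trial suffices to check it.

The first lemma describes a stretch of duration $B$ that is preceded either by one step of size $b$ or by no step ($b=0$). It is a form of the composition inequalities of \cite{GSW,ZJ,Div} that uses only convexity.

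\begin{lem}\label{lem:join}
Let $i'\in\{i,i+1\}$ and $j>i'$, and suppose $b\coloneqq t_{i'}-t_i<B\coloneqq t_j-t_{i'}$. Then
\begin{equation}\label{eta}
\eta\coloneqq\|g_i\|^2-\|g_j\|^2-C_{i'j}/B^2\ge0,
\end{equation}
and for all $t\le t_{i'}$
\begin{equation}\label{join}
\begin{aligned}
V_i(t)-V_j(t)\ge{}&\frac{(t_j-t)^2}{B^2}\,C_{i'j}\\
&+\eta\,(t_{i'}-t)\Bigl(t_{i'}-t-\frac{2bB}{B-b}\Bigr).
\end{aligned}
\end{equation}
\end{lem}

Smoothness enters through the second lemma.

\begin{lem}\label{lem:refusal}
Let $m\in\{1,2\}$ and suppose that all steps taken satisfy (T$m$).
\begin{enumerate}[(i)]
\item Every trial with $\alpha\le\gamma/L$ passes (T$m$) and (E).
\item Suppose that a trial of size $b$ at $x_i$ fails (T$m$), and that either $b\|g_i\|\le D$ or $f$ is globally $L$-smooth. If $t_j-t_i\ge b$, then the number $\eta$ in (\ref{eta}), with $i'=i$, satisfies
\begin{equation}\label{refusal}
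\eta\ge\frac{\gamma^3}{2}\,\frac{\|g_i\|^2}{(Lb)^m}.
\end{equation}
\end{enumerate}
\end{lem}

By item (ii), a refused step predicts progress. If its length is then covered by any steps with nonnegative surplus, the gradient norm must fall by a definite amount.

\subsection{Recursive backtracking}

Fix $m\in\{1,2\}$. The following procedure takes GD steps from the current iterate whose sizes sum to $M$.

\medskip
\noindent$\Adv(M)$:
\begin{enumerate}[1)]
\item If the stepsize $M$ passes (T$m$) and (E), take that step and return.
\item Call $\Adv(\sigma M)$.
\item If the stepsize $\sigma^2M$ passes (T$m$), take that step and call $\Adv(\sigma M)$. Otherwise call $\Adv((1-\sigma)M)$.
\end{enumerate}
\medskip

Given any $\bar\alpha>0$, \emph{recursive backtracking} calls $\Adv(\bar\alpha)$ and then executes line 3 with $M=\bar\alpha\sigma^{-1},\bar\alpha\sigma^{-2},\dots$ Each of these rounds treats the whole run so far as its line 2. We call the step in line 3 a \emph{long step}. It is exempt from (E), but not from the descent test. The law uses neither $L$, $D$ nor a horizon. Its feedforward part is the trial, and its feedback state is the stack of pending lengths.

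\begin{thm}\label{thm:main}
Let $f$ satisfy Assumption \ref{ass}, and enlarge $L$ if necessary so that $L\ge1/\bar\alpha$. Recursive backtracking is well defined, all its steps satisfy (T$m$), and for every $k\ge1$
\begin{equation}\label{rate}
F_k\le K\frac{LD^2}{k^{q_m}},\qquad \min_{i<k}\|g_i\|\le K\frac{LD}{k^{q_m}}.
\end{equation}
The first $k$ steps use at most $K(k+\log(\bar\alpha L))$ trials.
\end{thm}

For $m=1$ the exponent is the one of \cite{ZLDC}. Monotonicity, ignorance of $L$ and the lack of global smoothness therefore cost nothing in the exponent compared with the best open-loop anytime schedule. Since the trials are counted, the gain is also a gain in oracle complexity. An overly large $\bar\alpha$ costs only logarithmically many trials.

The value of $q_m$ has an informal explanation. Take $L=1$ and a period of duration $T$ in which the gradient norm halves. It has room for $T/u$ steps of size $u$, while (\ref{refusal}) suggests that only about $u^m$ of them can be refused. Most attempts should then succeed up to $u=T^{1/(m+1)}$. A duration $u$ without refusals costs about $u^\nu$ steps, which gives $Tu^{\nu-1}=T^{1/q_m}$ steps in all. The obstacle is that an accepted long step can raise the gradient norm again, so the decreases in (\ref{refusal}) do not telescope. The proof overcomes this by moving the parameter $t$ in (\ref{V}) to the end of each accepted long step. The time gained by that step pays for the weight lost in the move.

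\begin{cor}\label{cor}
Consider the setting of Theorem \ref{thm:main}.
\begin{enumerate}[(i)]
\item Let $m=2$, $\alpha_{-1}=\bar\alpha$, $\gamma_{-1}\in(0,1)$ and $\beta=\bar\alpha/(1-\gamma_{-1}^2)$. As long as $g_k\neq0$, the stepsizes obey the AFFGD law (\ref{AFFGD}) with
\begin{equation}\label{tuning}
\gamma_k^2=\frac{\beta+t_k}{\beta+t_{k+1}}.
\end{equation}
Hence AFFGD admits an online tuning with rate $\mathcal{O}(k^{-q_2})$.
\item Suppose $\|\nabla f(x)\|\ge\mu\|x-x^\star\|$ whenever $\|x-x^\star\|\le D$, as holds under $\mu$-strong convexity. Restart the method each time the gradient norm has halved. Then, for $\epsilon\le\frac12$, $F_k\le\epsilon LD^2$ after at most $K(L/\mu)^{1/q_m}\log(1/\epsilon)$ steps.
\end{enumerate}
\end{cor}

With the Armijo test, the power of the condition number in item (ii) is $1/q_1<0.894$, and $\mu$ need not be known.

\subsection{Passing the open-loop barrier}

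Recursive backtracking reacts only to the outcomes of its tests. Feeding back the measured surplus as well makes a descent method polynomially faster than every open-loop anytime schedule, whether monotone or not.

\begin{thm}\label{thm:beyond}
There are $q>q_1$ and a deterministic stepsize law, which is given $L$, with the following property. On every convex $L$-smooth function with a minimizer, all steps satisfy (T1), the first $k$ steps use at most $Kk$ trials, and
\begin{equation*}
F_k\le K LD^2k^{-q}\qquad\text{for every }k\ge1.
\end{equation*}
\end{thm}

The law is stated in the Appendix. It uses a device of \cite{Div}: one sub-block is shortened, and a measurement decides whether the omitted part is restored. What we add is a bound on the cost of refused steps when the surplus can be negative. The margin $q-q_1$ obtained in this way is very small, and the interest of the theorem lies in the strict separation.

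\section{CONCLUSIONS}

Acceleration by stepsizes does not require the objective to increase. A deterministic descent law restricted to past information is limited to the order $1/k$, whereas one step of prediction is enough to reach and pass the best open-loop anytime exponent. We have not shown that our exponents are optimal among descent laws, and we have not optimized the constants. The analysis assumes exact evaluations. Inexact gradients and composite objectives are natural next cases.

\section*{Appendix}

We begin with facts used repeatedly. Expanding $\|x_{k+1}-z\|^2$, applying convexity and summing gives, for $i\le j$ and $z\in\R^n$,
\begin{equation}\label{EVI}
\begin{aligned}
Y_j-Y_i\le{}&2(t_j-t_i)\bigl(f(z)-f(x^\star)\bigr)\\
&+\|x_i-z\|^2-\|x_j-z\|^2.
\end{aligned}
\end{equation}
Averaging the cases $z=x_i$ and $z=x_j$ yields, as in \cite[Lemma A.1]{Div},
\begin{equation}\label{polar}
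(V_i-V_j)[t_i,t_j]=Y_j-Y_i-(t_j-t_i)(F_i+F_j)\le0.
\end{equation}
Directly from (\ref{V}),
\begin{equation}\label{shift}
V_k(t_{k+1})=-Y_{k+1}=V_{k+1}(t_{k+1}).
\end{equation}
A step satisfying (T1) has $2F_k\ge\alpha_k\|g_k\|^2$, since $\gamma\le\frac12$. By (\ref{EVI}) with $z=x^\star$, it does not increase the distance to $x^\star$. Such steps therefore keep the iterates in $\mathcal B\coloneqq\{x:\|x-x^\star\|\le D\}$, and
\begin{equation}\label{budget}
Y_j-Y_i\le D^2,\qquad F_k\le D\|g_k\|.
\end{equation}
Finally, let $\chi_x(z)\coloneqq f(z)-f(x)-\langle\nabla f(x),z-x\rangle\ge0$. For $x,z\in\mathcal B$, the point $z-\nabla\chi_x(z)/L$ is within $3D$ of $x^\star$. The descent lemma for $\chi_x$ at that point gives
\begin{equation}\label{coco}
\|\nabla f(z)-\nabla f(x)\|^2\le2L\chi_x(z),\qquad x,z\in\mathcal B.
\end{equation}

\subsection{Proof of Theorem \ref{thm:feedback}}
Normalize to $L=D=1$ and $x_0=1$, and let $r=1/(4k+1)$. Take $f(x)=x^2/2$ for $|x|\le r$ and $f(x)=r|x|-r^2/2$ otherwise. We show by induction that $\alpha_i\le2$ for $i<k$. If this holds before step $i$, then $x_0\ge\dots\ge x_i\ge1-2ir\ge r$. Let $\tilde f=f$ on $[x_i,\infty)$ and
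\begin{equation*}
\tilde f(x)=f(x_i)+r(x-x_i)+\tfrac12(x-x_i)^2,\qquad x<x_i.
\end{equation*}
This function is convex and $1$-smooth, with minimizer $x_i-r\in[0,1]$. It produces the same past data and hence the same $\alpha_i$. The step changes $\tilde f$ by $r^2(\alpha_i^2/2-\alpha_i)$, so $\alpha_i\le2$. Consequently $x_k\ge(2k+1)r$ and $F_k\ge(2k+\frac12)r^2=1/(8k+2)$.

\subsection{Proof of Lemma \ref{lem:join}}
\emph{Eq. (\ref{eta}).} Put $w=x_{i'}-x_j$ and $\Gamma=\|g_j\|^2+C_{i'j}/B^2$. Then $x_i-x_j=bg_i+w$ and $B^2\Gamma=Y_j-Y_{i'}-2BF_j$. Apply (\ref{EVI}) between $i'$ and $j$. The choice $z=x_j$ gives $B^2\Gamma\le\|w\|^2$. The choice $z=x_i$, together with $F_i-F_j\le\langle g_i,bg_i+w\rangle$, gives
\begin{align*}
B^2\Gamma&\le2Bb\|g_i\|^2+2(B-b)\langle g_i,w\rangle-\|w\|^2\\
&\le B(B+b)\|g_i\|^2-\tfrac bB\|w\|^2\\
&\le B(B+b)\|g_i\|^2-bB\Gamma .
\end{align*}
The second line uses $2\langle g_i,w\rangle\le B\|g_i\|^2+\|w\|^2/B$. Hence $\eta=\|g_i\|^2-\Gamma\ge0$.

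\emph{Eq. (\ref{join}).} The polynomial
\begin{equation*}
S(t)=V_i(t)-V_j(t)-(t_j-t)^2C_{i'j}/B^2
\end{equation*}
has quadratic coefficient $\eta$, and it vanishes at $t_{i'}$ by (\ref{C}) and (\ref{shift}). Thus $S(t)=\eta(t_{i'}-t)^2+\kappa(t_{i'}-t)$ for some $\kappa$. The polar form of $(t_j-t)^2$ vanishes at $[t_i,t_j]$, so (\ref{polar}) gives
\begin{equation*}
0\ge S[t_i,t_j]=-\eta bB-\kappa(B-b)/2.
\end{equation*}
Therefore $\kappa\ge-2\eta bB/(B-b)$, which proves (\ref{join}).

\subsection{Proof of Lemma \ref{lem:refusal}}
\emph{Item (i).} Write $g^+=\nabla f(x^+)$. Since $\|g_k\|\le LD$, the point $x^+$ is within $2D$ of $x^\star$. Hence $\|g^+-g_k\|\le\alpha L\|g_k\|$, so (T2) and (T1) hold and $x^+\in\mathcal B$. By (\ref{coco}),
\begin{equation*}
f(x_k)-f(x^+)\ge\alpha\langle g^+,g_k\rangle+\tfrac1{2L}\|g^+-g_k\|^2 .
\end{equation*}
As $1/L\ge\alpha$, this implies (E).

\emph{Item (ii).} Let $\chi=\chi_{x_i}$ and $B=t_j-t_i$. Inequality (\ref{EVI}) with $z=x_i$ can be rewritten as
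\begin{equation*}
\|x_i-Bg_i-x_j\|^2+2B\chi(x_j)\le B^2\eta.
\end{equation*}
Let $y=x_i-bg_i$ be the refused point, and let $z=x_i+\frac bB(x_j-x_i)\in\mathcal B$. Convexity gives $\chi(z)\le\frac bB\chi(x_j)$, so
\begin{equation*}
\|y-z\|^2+2b\chi(z)\le b^2\eta.
\end{equation*}
Put $u=Lb$ and $\Delta=\sqrt{2L\chi(z)}+L\|y-z\|$. By Cauchy--Schwarz, $\Delta^2\le u(1+u)\eta$. The hypothesis ensures that $\nabla f$ is $L$-Lipschitz between $z$ and $y$. With (\ref{coco}) we obtain $\|\nabla f(y)-g_i\|\le\Delta$ and
\begin{equation*}
\chi(y)\le\chi(z)+\sqrt{2L\chi(z)}\,\|y-z\|+\tfrac L2\|y-z\|^2=\frac{\Delta^2}{2L}.
\end{equation*}
If (T1) fails, then $\chi(y)>\gamma b\|g_i\|^2$, and so $\eta>2\gamma\|g_i\|^2/(1+u)$. If (T2) fails, then $\eta>\gamma^2\|g_i\|^2/(u(1+u))$. By item (i) we have $u>\gamma$, hence $1+u\le2u/\gamma$. Both cases give (\ref{refusal}).

\subsection{Proof of Theorem \ref{thm:main}}
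\emph{The call tree.} Each recursive call multiplies the length by at most $1-\sigma<\frac23$. By Lemma \ref{lem:refusal}(i), a call with $M\le\gamma/L$ returns in line 1. Thus all calls terminate, and every step satisfies (T$m$) by construction.

We regard the run up to the end of an outer round as a call that skipped line 1. The calls then form a binary tree whose leaves are the steps taken in line 1. Internal nodes have length greater than $\gamma/L$, and leaves have length greater than $\sigma\gamma/L$. The nodes that start at time $0$ form the \emph{spine}. An internal node is \emph{accepted} or \emph{refused} according to the outcome of its line 3.

Let a node $v$ run from $x_i$ to $x_j$. Write $s_v=t_i$, $e_v=t_j$, $M_v=e_v-s_v$ and $Q_v=V_i-V_j$, so that its surplus is $Q_v(s_v)$. Denote its first and second child by $v_1$ and $v_2$, and let $t\le s_v$.

If $v$ is accepted, apply Lemma \ref{lem:join} with $b=\sigma^2M_v$ and $B=\sigma M_v$. Here $2bB/(B-b)=(1-\sigma)M_v\le s_{v_2}-t$, so
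\begin{equation}\label{acc}
Q_v(t)\ge Q_{v_1}(t)+\frac{(e_v-t)^2}{M_{v_2}^2}\,Q_{v_2}(s_{v_2}).
\end{equation}
If $v$ is refused, then
\begin{equation}\label{ref}
Q_v(t)=Q_{v_1}(t)+Q_{v_2}(t).
\end{equation}
At a leaf, (E) and Lemma \ref{lem:join} with $b=0$ give $Q_v(t)\ge0$. By induction, $Q_v(t)\ge0$ for every node and all $t\le s_v$. In particular, (\ref{C}) and (\ref{budget}) show that a node ending at $x_j$ satisfies
\begin{equation}\label{endgrad}
M_v\|g_j\|\le D.
\end{equation}

\emph{Reduction to counting refusals.} Let $\varepsilon=\min_{i<k}\|g_i\|$. The cases $k=1$ and $\varepsilon=0$ are immediate, so assume $k\ge2$ and $\varepsilon>0$, and put $R=LD/\varepsilon\ge1$. Take as root the smallest spine node that contains the first $k$ steps, and let $T$ be its length. Its first child ends at an index below $k$, so (\ref{endgrad}) gives $LT\le R/\sigma$.

Call a node \emph{marked} if its long step was refused at an iterate of index below $k$. Let $\ell(v)$ count the leaves of the subtree of $v$ that are among the first $k$ steps. We claim that
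\begin{equation}\label{leaves}
(\sigma\gamma/L)^\nu\,\ell(v)\le M_v^\nu+\sum_{w\text{ marked}}M_w^\nu,
\end{equation}
where the sum runs over that subtree. This is clear at a leaf, and the induction has three cases. At an accepted node, $M_{v_1}^\nu+M_{v_2}^\nu=M_v^\nu$. At a marked node, $M_{v_1}^\nu+M_{v_2}^\nu\le2M_v^\nu$. At a refused node that is not marked, $\ell(v_2)=0$ and $M_{v_1}\le M_v$.

Every long step directly follows a leaf, so $k\le2\ell(\text{root})$. It remains to bound the sum in (\ref{leaves}).

\emph{Refusals at one scale.} Fix $h>0$, and let $N_h(v)$ count the marked nodes of the subtree of $v$ with length in $[h,\frac32h)$. None of these nodes is a descendant of another. Define
\begin{equation*}
\eta_h=\frac{\gamma^3\varepsilon^2}{2(Lh)^m},\qquad I_v(t)=\int_{s_v}^{e_v}(\tau-t)^{-2/7}\,d\tau .
\end{equation*}
The central estimate is that, for every node $v$ and every $t\le s_v$,
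\begin{equation}\label{key}
(\sigma^2\eta_hh^7)^{1/8}\,N_h(v)\le I_v(t)^{7/8}\,Q_v(t)^{1/8}.
\end{equation}
We prove it by induction. At a leaf the left side is zero.

Suppose that $v$ is itself counted, so $N_h(v)=1$. Its step $b=\sigma^2M_v\le h$ was refused at the last iterate $x_i$ of $v_1$. There $\|g_i\|\ge\varepsilon$, and $b\|g_i\|\le D$ by (\ref{endgrad}). Apply Lemma \ref{lem:join} to $v_2$ with $i'=i$. Lemma \ref{lem:refusal}(ii) gives $\eta\ge\eta_h$, and therefore
\begin{equation*}
Q_v(t)\ge Q_{v_2}(t)\ge\eta_h(s_{v_2}-t)^2\ge\sigma^2\eta_h(e_v-t)^2 .
\end{equation*}
Since $I_v(t)\ge h(e_v-t)^{-2/7}$, (\ref{key}) follows.

Otherwise $N_h(v)=N_h(v_1)+N_h(v_2)$. By H\"older's inequality, the function $(I,Q)\mapsto I^{7/8}Q^{1/8}$ is superadditive on $[0,\infty)^2$. If $v$ is refused, then $I_v=I_{v_1}+I_{v_2}$, and (\ref{key}) follows from (\ref{ref}).

If $v$ is accepted, use the induction hypothesis for $v_1$ at $t$, but for $v_2$ at $s_{v_2}$. With $B=M_{v_2}$ we have $I_{v_2}(s_{v_2})=\frac75B^{5/7}$. The bound for $v_2$ thus equals $\tilde I^{7/8}\tilde Q^{1/8}$, where
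\begin{equation*}
\tilde I=\tfrac75B(e_v-t)^{-2/7},\qquad \tilde Q=\frac{(e_v-t)^2}{B^2}Q_{v_2}(s_{v_2}).
\end{equation*}
By (\ref{acc}), $Q_{v_1}(t)+\tilde Q\le Q_v(t)$. The long step and $v_2$ together occupy a time interval of length $\sqrt2B>\frac75B$, on which the integrand of $I_v(t)$ is at least $(e_v-t)^{-2/7}$. Hence $I_{v_1}(t)+\tilde I\le I_v(t)$, and superadditivity completes the proof of (\ref{key}).

\emph{Eq. (\ref{rate}).} At the root, $I(0)=\frac75T^{5/7}$, and $Q(0)\le D^2$ by (\ref{budget}). Write $u=Lh$. Then (\ref{key}) gives $N_h^8\le KR^7u^{m-7}$. The counted nodes have non-overlapping time intervals, so also $N_h\le T/h\le KR/u$. Summing (\ref{leaves}) over the scales $u=\gamma(3/2)^r$, $r=0,1,\dots$, yields
\begin{equation*}
k\le KR^\nu+K\sum_u\min\bigl\{R^{7/8}u^{\nu+(m-7)/8},\ Ru^{\nu-1}\bigr\}.
\end{equation*}
Because $\frac34<\nu<1$, the first expression increases geometrically with $r$ and the second decreases geometrically. They agree at $u=R^{1/(m+1)}$, where their value is $R^{1/q_m}\ge R^\nu$. Hence $k\le KR^{1/q_m}$, which is the gradient bound. Monotonicity and (\ref{budget}) give $F_k\le D\varepsilon$, which is the other bound.

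\emph{Trials.} Each call makes at most two trials of its own. When $x_k$ is reached, the completed calls form a binary forest with at most $k$ leaves, so there are at most $2k$ of them. The pending calls are nested. Their lengths decrease geometrically and lie between $\sigma\gamma/L$ and $\bar\alpha\sigma^{-k}$, because each outer round takes at least one step. There are thus at most $K(k+\log(\bar\alpha L))$ of them.

\subsection{Proof of Corollary \ref{cor}}
\emph{Item (i).} By (\ref{tuning}), $\alpha_{k-1}/(1-\gamma_{k-1}^2)=\beta+t_k$ for all $k\ge0$. The second entry of the minimum in (\ref{AFFGD}) therefore equals $\alpha_k$. A step with $k\ge1$ lies in some spine node after its first child, so $t_k\ge\sigma t_{k+1}$. Also $t_1\le\bar\alpha\le\beta$. Hence $\gamma_k^2\ge\sigma>\frac14$ for all $k\ge0$, and (T2) gives $\alpha_kL_k\le\gamma<\gamma_k$. The first entry is thus larger than $\alpha_k$.

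\emph{Item (ii).} Every restart point $x$ lies in $\mathcal B$, so Theorem \ref{thm:main} applies to it with the same $L$. Within $k$ steps, some gradient norm is at most $K(L/\mu)k^{-q_m}\|\nabla f(x)\|$. The next restart thus occurs within $K(L/\mu)^{1/q_m}$ steps. After $r$ restarts, (\ref{budget}) and monotonicity give $F_k\le2^{-r}LD^2$.

\subsection{Proof of Theorem \ref{thm:beyond}}
Rescale $f$ so that $L=1$.

\emph{Parameters.} Let $\psi(x)=(1-x)/(1+x)$, so that $\psi(\sigma)=\sigma$ and $\psi'(\sigma)=-1$. Following \cite[Section 3]{Div}, for $\delta\in(0,0.03]$ and an exponent $a$ define
\begin{align*}
\theta&=(\sigma^{-2}-1)\,\delta(1-\delta-\sigma)/(1-\delta)^2\in(0,1),\\
W_0&=\sigma^{2a}+(\sigma(\sigma-\delta))^a+\psi(\sigma(1-\delta))^a,\\
W_1&=\sigma^{2a}+(\sigma(\sigma-\delta))^a+(\sigma\delta)^a+\sigma^a .
\end{align*}
For $a=\nu$ and $\delta\to0$, we have $W_0=1-\nu\sigma\delta/4+\mathcal O(\delta^2)$, $W_1=1+\mathcal O(\delta^\nu)$ and $\theta=\mathcal O(\delta)$. We can therefore fix a small $\delta$, and then by continuity an exponent $a\in[\frac34,\nu)$, such that
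\begin{equation}\label{W}
W_0<1,\qquad(1-\theta)W_0+\theta W_1<1.
\end{equation}

\emph{The law.} The procedure now carries a weight $\lambda>0$.

\medskip
\noindent$\Adv^+(M,\lambda)$:
\begin{enumerate}[1)]
\item If the stepsize $M$ passes (T1) and (E), take that step and return.
\item Put $P=\sigma M$ and call $\Adv^+(\sigma P,\lambda)$.
\item If the stepsize $\sigma^2P$ fails (T1), call $\Adv^+((1-\sigma)P,\lambda/(1-\sigma)^2)$ and go to line 5. Otherwise take that step and call $\Adv^+((\sigma-\delta)P,\lambda/\sigma^2)$.
\item Let $C_1,C_2$ be the surpluses of these two calls, and $C'$ the surplus since the present call began. Put $H=C_1+\sigma^{-2}C_2-C'$. If $\lambda H>(1-W_0)M^a$, call $\Adv^+(\delta P,\lambda/\delta^2)$.
\item Let $A$ be the time elapsed since the present call began, and put $B=M\psi(A/M)$. If the stepsize $M-A-B$ passes (T1), take that step; otherwise replace $B$ by $M-A$. Call $\Adv^+(B,\lambda M^2/B^2)$.
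\end{enumerate}
\medskip

The method works in epochs. An epoch that starts with gradient norm $2\varepsilon>0$ calls $\Adv^+(l,l^{a-1}/\varepsilon^2)$ for $l=1,2,\dots$ At the first iterate with gradient norm at most $\varepsilon$, the pending calls are abandoned and a new epoch begins. The method stops at a zero gradient. By Lemma \ref{lem:refusal}(i), all calls terminate and all stepsizes are at least $\sigma\delta\gamma$.

\emph{The effect of line 4.} We reproduce the argument of \cite[Appendix B]{Div} in our notation. Checking on $1,t,t^2$ shows that every quadratic $Q$ satisfies
\begin{equation}\label{ident}
Q(0)+(x^{-2}-1)\,Q[\psi(x),1]=x^{-2}Q(1-x).
\end{equation}
Suppose line 4 makes its call, with surplus $C_3$. Measure time from the start of the present call in units of $P$. The first three sub-calls end at indices $j_1,j_2,j_3$, at times $\sigma$, $1-\delta$ and $1$. Put $Q=V_{j_1}-V_{j_2}$ and $\hat Q=V_{j_2}-V_{j_3}$. Then $C'=C_1+Q(0)$, $C_3=\hat Q(1-\delta)$ and, by (\ref{shift}), $C_2=Q(1-\sigma)$. Identity (\ref{ident}) with $x=\sigma$ gives $H=(\sigma^{-2}-1)Q[\sigma,1]$.

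By (\ref{polar}), $\hat Q[\sigma,1]\le-Q[\sigma,1]$ and $\hat Q[1-\delta,1]\le0$. Since $\sigma<\psi(\delta)<1-\delta$, affine interpolation yields
\begin{equation*}
\hat Q[\psi(\delta),1]\le-\frac{1-\delta-\psi(\delta)}{1-\delta-\sigma}\,Q[\sigma,1].
\end{equation*}
Identity (\ref{ident}) for $\hat Q$ with $x=\delta$ now gives $\hat Q(0)\ge\delta^{-2}C_3+H/\theta$. The surplus at the start of line 5 is therefore at least
\begin{equation*}
C_1+\sigma^{-2}C_2+\delta^{-2}C_3+(1/\theta-1)H.
\end{equation*}

\emph{One completed call.} Consider an internal call with surplus $C$, and index its sub-calls by $w$. Put $\xi=(1/\theta-1)H$ if line 4 makes its call, $\xi=-H$ if line 4 is reached and does not, and $\xi=0$ if line 4 is bypassed.

Apply Lemma \ref{lem:join} to line 5, with $t$ the starting time of the call. If its step $b$ is accepted, then $2bB/(B-b)=M-B$, so the last term of (\ref{join}) vanishes. After a refusal in line 3 or 5, use Lemma \ref{lem:join} with $b=0$ and Lemma \ref{lem:refusal}(ii). The time elapsed at a refusal is at least $\sigma^2M$, and the gradient norm there exceeds $\varepsilon$. With $c=\sigma^4\gamma^3/2$ we obtain
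\begin{equation}\label{weighted}
\lambda C\ge\sum_w\lambda_wC_w+\lambda\xi+c\lambda M\varepsilon^2\,\mathbf 1_{\rm ref},
\end{equation}
where $\mathbf 1_{\rm ref}$ indicates a refusal in line 3 or 5.

Let $\Lambda$ be the sum of the $a$-th powers of the lengths of the leaves below a call, and put $Z=\Lambda-M^a-\lambda C$. At a leaf, $Z\le0$ by (E). At an internal call without refusal, $\sum_wM_w^a$ equals $W_0M^a$ or $W_1M^a$. In the first case, the rule in line 4 gives $\lambda\xi\ge(W_0-1)M^a$. In the second, that rule and (\ref{W}) give $\lambda\xi\ge(W_1-1)M^a$. In both cases (\ref{weighted}) yields $Z\le\sum_wZ_w$.

At a call with a refusal, we use $\sum_wM_w^a\le4M^a$ and $\lambda\xi\ge-M^a$ to get
\begin{equation*}
Z-\sum_wZ_w\le4M^a-c\lambda M\varepsilon^2\le\frac{4U}{c\varepsilon^2},\qquad U\coloneqq\frac{M^{2a-1}}{\lambda}.
\end{equation*}
Since $2a-1\ge\frac12$, the ratios $U_w/U$ are bounded as follows. Line 2 contributes at most $\sigma<0.42$. Lines 3 and 4 together contribute at most
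\begin{equation*}
\max\{\sigma^{1/2}(1-\sigma)^{5/2},\ \sigma^3+\delta^2\}<0.17 .
\end{equation*}
Line 5 contributes at most $0.36$, because $B\le0.6M$. Thus $\sum_wU_w\le0.95\,U$, and summing over the tree gives
\begin{equation}\label{Lambda}
\Lambda\le M^a+\lambda C+\frac{80M^{2a-1}}{c\lambda\varepsilon^2}.
\end{equation}

\emph{One epoch.} Suppose the epoch completes $r$ outer calls. Let $G_l$ be the squared gradient norm after the $l$-th one, with $G_0=4\varepsilon^2$. By (\ref{eta}), that call has surplus at most $l^2(G_{l-1}-G_l)$. Hence (\ref{Lambda}) gives
\begin{equation*}
\frac{\Lambda_l}{l^{1+a}}\le\frac Kl+\frac{G_{l-1}-G_l}{\varepsilon^2}.
\end{equation*}
Summing, $\sum_{l\le r}\Lambda_l\le Kr^{1+a}\log(2+r)$. Every step that is not a leaf directly follows one, and all stepsizes are at least $\sigma\delta\gamma$. The completed calls therefore take at most $K\sum_l\Lambda_l$ steps, and the abandoned call takes at most $K(r+1)$.

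By (T1), the completed calls reduce $f$ by at least $\varepsilon^2r^2/4$. The gap at the start of the epoch is at most $2\varepsilon D$, so $r^2\le8D/\varepsilon$. Fix $q$ with $q_1<q<2/(1+a)$. Since $D/\varepsilon\ge2$, the epoch has at most $K(D/\varepsilon)^{1/q}$ steps.

\emph{Conclusion.} The threshold $\varepsilon$ at least halves from one epoch to the next. If $x_k$ lies in an epoch with threshold $\varepsilon$, summing a geometric series gives $k\le K(D/\varepsilon)^{1/q}$. By monotonicity, $F_k\le2\varepsilon D\le KD^2k^{-q}$.

Each call makes at most three trials of its own. There are at most $2k$ completed calls. An epoch with $r$ completed outer calls has at most $K\log(2+r)$ pending or abandoned ones, which is at most $K$ times its number of steps. The first $k$ steps therefore use at most $Kk$ trials.

\end{document}
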